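\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{rema}{Remark}
\newtheorem{claim}{Claim}

\newcommand{\fd}{\Diamond^{\mathsf F}}
\newcommand{\bd}{\Diamond^{\mathsf B}}
\newcommand{\fb}{\Box^{\mathsf F}}
\newcommand{\bb}{\Box^{\mathsf B}}
\newcommand{\fn}{\nabla^{\mathsf F}}
\newcommand{\AF}{\mathsf{AF}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\AU}{\mathsf{AU}}
\newcommand{\EU}{\mathsf{EU}}
\newcommand{\HLC}{\mathbf{HLC}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\M}{\mathfrak M}
\newcommand{\Q}{\mathfrak N}
\newcommand{\Rs}{\mathcal R}
\newcommand{\nx}{\mathrm{nx}}
\newcommand{\done}{\mathsf{stop}}
\newcommand{\pl}{\mathsf{pl}}

\title{Flat modal fixpoint logics with nominals}
\author{Claude}
\date{Autonomous unpublished manuscript}

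\begin{document}
\maketitle

\begin{abstract}
We show that Enqvist's completeness theorem for flat modal fixpoint logics with converse fails when nominals are added. It fails already for the connective ``on all paths eventually'', with or without converse. The hybrid logic of this connective expresses a pigeonhole principle, and it has no finite axiomatization by valid axioms and rules that preserve global truth, even if the rules may use fresh nominals. In contrast, Kozen's axioms together with the basic converse and hybrid axioms are complete for guarded disjunctive connectives in which each universal modal step is relativized by a parameter of its own. This covers hybrid CTL with past operators. Finally, every finite set of guarded disjunctive connectives has one finite extension of the same kind for which these axioms are complete, and another for which no set of valid axioms in boundedly many nominals completes them.
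\end{abstract}

\section{Introduction}

A flat modal fixpoint logic adds to basic modal logic a connective $\sharp_\chi$ for each formula $\chi(x,\vec q)$ in a given set $\Gamma$. The connective denotes the least fixpoint of $\chi$ in the variable $x$. Computation tree logic CTL is the standard example. The natural proof system for such a logic consists of Kozen's pre-fixpoint axiom and induction rule \cite{kozen}. Santocanale and Venema \cite{sv} proved this system complete for untied, or \emph{disjunctive}, connectives. They also showed that for every finite $\Gamma$, disjunctive or not, finitely many further axioms and rules give completeness. Schr\"oder and Venema \cite{schv} obtained a coalgebraic completeness theorem for Kozen's axioms, and Enqvist \cite{enq} extended the disjunctive case to the language with a converse modality.

At the end of his paper, Enqvist asks whether his proof can be adapted to flat \emph{hybrid} fixpoint logics, in which nominals name individual states. Results on neighbouring logics suggest a positive answer. Dynamic logic with nominals was axiomatized by Passy and Tinchev \cite{pt}. The hybrid $\mu$-calculus is decidable even with converse \cite{sattler}. Without converse it has a complete circular proof system \cite{enq2}, and Tamura \cite{tamura} has recently shown that Kozen's axioms and the basic hybrid axioms are complete for it. These results do not settle the question, since a proof of a flat formula may pass through formulas outside the fragment.

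Our main result is that the answer is negative for the connective $q\vee\fb x$, which is the first example in \cite{enq} and the operator $\AF$ of CTL. For each $n\geq1$ we give a valid formula with $n$ nominals that cannot be derived even if we add all valid axioms, and all rules preserving global truth, that contain fewer than $n$ nominals. We also rule out every finite set of sound rules with fresh nominals. The formulas use neither converse nor satisfaction operators, so the general finite axiomatization theorem of \cite{sv} also fails in the presence of nominals.

Two further results show how much of Enqvist's theorem can be kept. Completeness holds for guarded disjunctive connectives if every universal modal step can be switched off by a parameter of its own. Thus the logic of $q\vee(r\wedge\fb x)$ has the expected axiomatization, although its fragment with $r=\top$ has no finite one. On the other hand, no finite stock of such connectives makes the hypothesis unnecessary for the others: adding at most three disjunctive connectives always produces a logic that needs axioms or rules with unboundedly many nominals.

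The lower bounds follow a plan familiar from Monk's work \cite{monk}: one builds a nonstandard structure which no small rule can tell from a standard one. Fern\'andez-Duque's theorem on dynamic topological logic \cite{fd} is an earlier non-finite axiomatizability result for a logic with ``eventually''. Our completeness proof uses Enqvist's application of the induction rule, the idea of a focus \cite{ls}, and a form of Kozen's strengthening of least fixpoints \cite{kozen}. As in \cite{sattler,tamura}, it begins by fixing what is true at the named states.

We take canonical models and bisimulations \cite{brv} and Ehrenfeucht--Fra\"iss\'e games \cite{ef} as known.

\section{Flat hybrid fixpoint logics with converse}

\subsection{Syntax and semantics}

A \emph{fixpoint connective} is a formula $\chi(x,\vec q)$, positive in $x$, of the basic modal language with diamonds $\fd,\bd$ and their dual boxes $\fb,\bb$. For a set $\Gamma$ of connectives, the \emph{formulas over $\Gamma$} are given by
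\[
\varphi::=\bot\mid p\mid i\mid\neg\varphi\mid\varphi\vee\varphi\mid\fd\varphi\mid\bd\varphi\mid @_i\varphi\mid\sharp_\chi(\vec\varphi),
\]
where $p$ is a variable, $i$ is a nominal and $\chi\in\Gamma$. In a model $(W,R,V)$ each nominal is true at exactly one state, and $@_i\varphi$ says that $\varphi$ is true at that state. The diamond $\fd$ ranges over successors and $\bd$ over predecessors. The formula $\sharp_\chi\vec\theta$ denotes the least fixpoint of the map $X\mapsto\chi(X,\vec\theta)$. A formula is \emph{valid} if it is true everywhere in every model.

For finite sets of formulas $\Psi_0\subseteq\Psi$, put
\[
\fn(\Psi_0;\Psi):=\bigwedge_{\psi\in\Psi_0}\fd\psi\ \wedge\ \fb\bigvee\Psi .
\]

\begin{defi}
A connective is \emph{forward-looking} if it is generated by the grammar
\[
d::=g\mid x\mid g\wedge d\mid d\vee d\mid\fn(\Psi_0;\Psi)
\]
and every occurrence of $x$ lies inside some $\fn$. Here $g$ is any modal formula without $x$, and the members of $\Psi$ are generated by the same grammar. \emph{Backward-looking} connectives are the mirror images of these. Connectives of either kind are called \emph{disjunctive}.

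We fix a parse tree for each disjunctive connective and call its nodes \emph{parts}. The formulas $g$ are its \emph{tests}, and the $\nabla$-parts are its \emph{steps}. In a part $g\wedge d$, the conjunct $g$ is not counted as a separate part.
\end{defi}

We identify connectives that are equivalent in basic two-way modal logic. The usual cover modality is $\fn(\Psi;\Psi)$, and $\fn(\Psi_0;\Psi)$ is the disjunction of the covers of the sets between $\Psi_0$ and $\Psi$. So our disjunctive connectives are the \emph{guarded} disjunctive connectives of \cite{enq}. Guardedness is part of the meaning of ``disjunctive'' from now on.

\begin{defi}
A step $\nabla(\Psi_0;\Psi)$ is \emph{existential} if $\top\in\Psi$, and \emph{universal} otherwise. A disjunctive connective is \emph{relativized} if each universal step $s$ occurs in the form $r_s\wedge s$, where $r_s$ is a parameter with no other occurrence in the connective. We call $r_s$ the \emph{switch} of $s$.
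\end{defi}

\begin{exam}
The formula $\fd x$ is equivalent to the existential step $\fn(\{x\};\{x,\top\})$, and $\fb x$ to the universal step $\fn(\emptyset;\{x\})$. Consider the connectives
\[
\EF:\ q\vee\fd x,\qquad \AF:\ q\vee\fb x,\qquad
\EU:\ q\vee(r\wedge\fd x),\qquad \AU:\ q\vee(r\wedge\fb x).
\]
All four are disjunctive, and all but $\AF$ are relativized. We use the same names for the operators, writing $\EU(r,q)$ and $\AU(r,q)$ for ``$r$ until $q$''. The formula $\AF\varphi$ is true at $w$ iff every infinite path starting at $w$ contains a $\varphi$-state. The mirror images of $\EF$ and $\AF$ are written $\mathsf{EP}$ and $\mathsf{AP}$.
\end{exam}

\subsection{Axiom systems}

A lower bound needs a definition of the systems that it excludes.

\begin{defi}
A \emph{rule} consists of finitely many premises, a conclusion, and a list of \emph{fresh} nominals that do not occur in the conclusion. It is \emph{ordinary} if this list is empty. An \emph{axiom} is an ordinary rule without premises.

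Rules are applied through substitutions of formulas for variables and nominals for nominals. The fresh nominals must be sent to distinct nominals that do not occur in the images of the other letters of the rule.

A rule \emph{holds} in a model if its conclusion is true everywhere, provided that its premises are true everywhere under every reassignment of the fresh nominals. It is \emph{sound} on a class of frames if it holds in all models on those frames. If no class is mentioned, we mean the class of all frames.
\end{defi}

\begin{rema}\label{r:inst}
For a substitution $\sigma$ and a valuation $V$, let $V^\sigma$ assign to each letter the truth set of its $\sigma$-image. Let $\mathcal V$ be a set of valuations on a frame, closed under reassigning nominals. Suppose that the premises of the $\sigma$-instance of a rule are true everywhere under all $V\in\mathcal V$, and that the rule holds under each $V^\sigma$. Then the conclusion of the instance is true everywhere under all $V\in\mathcal V$. Indeed, reassigning the images of the fresh nominals does not affect $V^\sigma$ on the other letters of the rule. This argument works for any compositional reading of the fixpoint connectives.
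\end{rema}

The system $\HLC_\Gamma$ has a finite basis for propositional logic with modus ponens, a congruence rule for each operator, and the distribution axiom and necessitation rule for $\fb$, $\bb$ and $@_i$. It also has the axioms
\[
\begin{gathered}
p\to\fb\bd p,\qquad p\to\bb\fd p,\qquad @_ii,\qquad @_i\neg p\leftrightarrow\neg@_ip,\\
i\wedge p\to@_ip,\qquad @_j@_ip\to@_ip,\qquad @_ip\to\fb@_ip\wedge\bb@_ip,
\end{gathered}
\]
and, for each $\chi\in\Gamma$, the pre-fixpoint axiom and the induction rule
\[
\chi(\sharp_\chi\vec q,\vec q)\to\sharp_\chi\vec q,
\qquad\qquad
\frac{\chi(p,\vec q)\to p}{\sharp_\chi\vec q\to p}.
\]
This is the system of \cite{enq} with the usual hybrid axioms added. Its rules are ordinary and sound, and there are finitely many of them if $\Gamma$ is finite. Those that contain a fixpoint connective contain no nominal.

For a set $\Rs$ of rules, $\HLC_\Gamma[\Rs]$ is $\HLC_\Gamma$ extended by $\Rs$ and by the sound rules Name and Paste \cite{brv}:
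\[
\frac{j\to p}{p},\qquad\qquad
\frac{@_i\Diamond j\wedge@_jp\to q}{@_i\Diamond p\to q}.
\]
Here $j$ is fresh and $\Diamond$ is either diamond. A system is \emph{complete} if it derives all valid formulas over $\Gamma$. A \emph{finite cycle} is a frame $\mathbb Z/k\mathbb Z$ with the successor relation. Our three theorems are as follows.

\begin{theo}\label{t:main}
Let $\AF\in\Gamma\subseteq\{\AF,\EF,\mathsf{AP},\mathsf{EP}\}$. There are valid formulas $\PH_n$ for $n\geq1$, built from variables and $n$ nominals by Boolean connectives, $\fb$ and $\AF$, such that the following holds for every set $\Rs$ of rules that are sound on finite cycles.
\begin{enumerate}
\item If each rule in $\Rs$ is ordinary and contains fewer than $n$ distinct nominals, then $\HLC_\Gamma[\Rs]$ does not derive $\PH_n$.
\item If $\Rs$ is finite, then $\HLC_\Gamma[\Rs]$ derives $\PH_n$ for only finitely many $n$.
\end{enumerate}
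\end{theo}

In particular $\HLC_\Gamma$ misses a valid formula with a single nominal, even with Name and Paste. The theorem also excludes finite axiomatizations of the fragments without $\bd$ or $@$. Moreover, it applies to the logic of any class of frames containing the finite cycles, such as the serial frames, the finite frames or the graphs of functions.

\begin{theo}\label{t:complete}
If all connectives in $\Gamma$ are disjunctive and relativized, then $\HLC_\Gamma$ is complete.
\end{theo}

\begin{theo}\label{t:cofinal}
Every finite set $\Gamma$ of disjunctive connectives can be extended by at most three forward-looking connectives to a set $\Gamma'$ with the following property. If $\Rs$ is a set of sound ordinary rules with a common bound on their numbers of distinct nominals, then $\HLC_{\Gamma'}[\Rs]$ is incomplete.
\end{theo}

\section{Counting on cycles}

In this section $\Gamma$ is as in Theorem \ref{t:main}.

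\subsection{The pigeonhole formulas}

Along a cycle, a variable $p$ is switched on exactly as often as it is switched off. We use $\AF$ to demand $n+1$ ways of switching it on, and nominals to allow only $n$ places for switching it off. Take variables $p,a_0,\dots,a_n$ and nominals $i_1,\dots,i_n$, and put
\begin{align*}
\alpha_t&:=\neg p\wedge\fb p\wedge a_t\wedge\bigwedge_{s\neq t}\neg a_s\qquad(0\leq t\leq n),\\
\iota_n&:=\bigl(p\to\fb p\vee i_1\vee\dots\vee i_n\bigr)\wedge\bigwedge_{t=0}^n\AF\alpha_t,\\
\PH_n&:=\AF\neg\iota_n .
\end{align*}

\begin{prop}\label{p:valid}
The formula $\PH_n$ is valid.
\end{prop}

\begin{proof}
Otherwise some model has an infinite path on which $\iota_n$ is always true. Then $\alpha_0$ is true infinitely often on the path, so the path passes infinitely often from a $p$-state to a $\neg p$-state. The source of each such edge is named by one of $i_1,\dots,i_n$. Hence the path repeats a state, and so contains a cycle $C$ of distinct states.

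Running around $C$ forever gives an infinite path from an $\iota_n$-state. Therefore $C$ contains an $\alpha_t$-state for each $t$. The $\alpha_t$ exclude each other, so $C$ has at least $n+1$ edges from $\neg p$ to $p$. It has equally many edges from $p$ to $\neg p$. Their sources are distinct, and each is named by one of the $n$ nominals, which is impossible.
\end{proof}

\subsection{An unbalanced frame}

In the \emph{crude reading} of formulas, each connective of $\Gamma$ says that its argument is true somewhere in the model. All other operators keep their meaning. On a finite cycle the crude reading agrees with the standard one.

Let $\mathfrak F_n$ be the disjoint union of $2n+1$ copies of $\mathbb Z$ with the successor relation. We call them the \emph{rising lines} $U_0,\dots,U_n$ and the \emph{falling lines} $D_1,\dots,D_n$. A state is \emph{high} if it has a positive position on a rising line or a non-positive position on a falling line. Otherwise it is \emph{low}. Let $H$ be the set of high states.

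\begin{defi}
A set of states of $\mathfrak F_n$ is \emph{admissible} if it differs in finitely many states from $\emptyset$, from $H$, or from the complement of one of these. A valuation is admissible if all its values are. A formula is \emph{$n$-valid} if it is crudely true everywhere in $\mathfrak F_n$ under every admissible valuation.
\end{defi}

Singletons are admissible, so nominals may name arbitrary states. Shifting $H$ by one position changes it in finitely many states. Hence the admissible sets are closed under both diamonds as well as the Boolean operations. It follows that all crude truth sets under an admissible valuation are admissible.

\begin{prop}\label{p:refute}
The formula $\PH_n$ is not $n$-valid.
\end{prop}

\begin{proof}
Let $V(p)=H$. Make $a_t$ true only at position $0$ of $U_t$, and let $i_t$ name position $0$ of $D_t$. Then $\alpha_t$ is true at position $0$ of $U_t$, and $p\wedge\neg\fb p$ is true only at the named states. So $\iota_n$ is crudely true everywhere, and $\PH_n$ nowhere.
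\end{proof}

With one more falling line, we could cut off the ends of the lines and join them into a cycle. The next two propositions say that small rules do not notice this change.

\begin{prop}\label{p:ordinary}
An ordinary rule with fewer than $n$ nominals that is sound on finite cycles holds, in the crude reading, under every admissible valuation on $\mathfrak F_n$.
\end{prop}

\begin{proof}
Fix the valuation. Let $\Sigma$ consist of the subformulas and nominals of the rule. The \emph{type} of a state is the set of members of $\Sigma$ crudely true there. By admissibility there is $N\geq1$ such that, among the states with positions of absolute value at least $N$, all high states have the same type and all low states have the same type. None of these states is named by a nominal in $\Sigma$.

Some falling line $D$ has no state named by a nominal in $\Sigma$. Take copies of the segments $[-N,N]$ of the lines
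\[
U_0,\ D_1,\ U_1,\ \dots,\ D_n,\ U_n,\ D
\]
and join them, in this order, into a finite cycle. Copy the valuation of the letters in $\Sigma$. Each nominal in $\Sigma$ is then true exactly once.

Give each state of the cycle the type of its original. Every join connects two high endpoints or two low endpoints. So the successor and predecessor of each state have the same types as the successor and predecessor of its original. Furthermore, the same types occur in the cycle as in $\mathfrak F_n$. By induction on formulas in $\Sigma$, the type of each state of the cycle is exactly the set of members of $\Sigma$ true there.

If the premises belong to all types, they are therefore true everywhere in the cycle. By soundness so is the conclusion, and hence it belongs to all types.
\end{proof}

For rules with fresh nominals we use Hanf's theorem in the following form \cite[Section 2.4]{ef}. Fix a finite relational signature, a bound on the degree, and a number $k$. There are $\rho$ and $t$ such that two structures within the degree bound, finite or infinite, satisfy the same first-order sentences of quantifier rank at most $k$ whenever each isomorphism type of a radius-$\rho$ neighbourhood occurs equally often in the two, or at least $t$ times in both.

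\begin{prop}\label{p:fresh}
Consider any rule that is sound on finite cycles. For all sufficiently large $n$ it holds, in the crude reading, under every admissible valuation on $\mathfrak F_n$.
\end{prop}

\begin{proof}
Use the signature consisting of $R$ and one unary predicate for each variable and each non-fresh nominal of the rule. The crude reading has an evident first-order translation, in which fresh nominals become individual variables. So there is a sentence, of quantifier rank $k\geq1$ say, expressing that the rule holds in the crude reading. Write $\equiv_k$ for agreement on sentences of rank at most $k$. Let $c$ be the number of $\equiv_k$-classes, and let $m$ be the number of nominals in the rule.

Let $n\geq m+ck$, and let $\M$ be an admissible model on $\mathfrak F_n$, viewed in this signature. At least $ck$ falling lines have no named state, so $k$ of them lie in a single $\equiv_k$-class. Form $\M'$ by adding another copy of one of these. Then $\M\equiv_k\M'$: in the $k$-round game, Duplicator pairs each newly entered line with an unused equivalent line, and follows a winning strategy on each pair. The one class in which the numbers of lines differ has at least $k$ lines on each side, so she never runs out.

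The model $\M'$ has $n+1$ lines of each kind. Join their segments $[-N,N]$ alternately into a cycle $\mathfrak C$, as in the previous proof. Take $\rho,t$ from Hanf's theorem. Choose $N_0$ so that, at positions of absolute value at least $N_0$, the predicates depend only on whether a state is high or low. For large $N$, the finitely many states with positions of absolute value below $N_0+\rho$ have the same neighbourhoods in $\mathfrak C$ and $\M'$. In either structure, the neighbourhood of any other state is a path with the constant high colouring or the constant low colouring. Each of these occurs at least $t$ times in both structures. Hence $\mathfrak C\equiv_k\M'\equiv_k\M$.

Each non-fresh nominal of the rule is true exactly once in $\mathfrak C$, so the rule holds in $\mathfrak C$. It therefore holds crudely in $\M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Remark \ref{r:inst}, a rule that holds crudely under all admissible valuations preserves $n$-validity. This applies to sound rules without fixpoint connectives, such as Name and Paste. By Proposition \ref{p:ordinary} it applies to the remaining rules of $\HLC_\Gamma$, which have no nominals. It applies to the rules of $\Rs$ by Proposition \ref{p:ordinary} in case (1), and by Proposition \ref{p:fresh} for large $n$ in case (2). So every derivable formula is $n$-valid. Propositions \ref{p:valid} and \ref{p:refute} finish the proof.
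\end{proof}

\section{Completeness for relativized connectives}

We prove Theorem \ref{t:complete} in two stages. First we build a model in which a nominal may be true at many states, all with the same label. Then we merge those states. Only the second stage needs the switches.

\subsection{Atoms and labelled models}

Fix a maximal $\HLC_\Gamma$-consistent set $\Phi$, and let $T$ be the set of its members of the form $@_i\varphi$. A \emph{world} is a maximal consistent set containing $T$. We write $\vdash_T\varphi$ if $\varphi$ belongs to every world. Equivalently, $\vdash\gamma\to\varphi$ for some finite conjunction $\gamma$ of members of $T$.

The hybrid axioms have the following standard consequences. All worlds contain the same formulas $@_i\varphi$. The set $\Theta_i=\{\varphi\mid @_i\varphi\in\Phi\}$ is the unique world containing $i$. The successors and predecessors of a world in the canonical model are again worlds. In particular, modal formulas are monotone for $\vdash_T$ in their positive variables.

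The induction rule is also available for $\vdash_T$, by the argument of Tamura's pushing lemma \cite[Lemma 3.3]{tamura}. Suppose $\vdash\gamma\to(\chi(\delta,\vec\theta)\to\delta)$. Since $\gamma$ implies both $\fb\gamma$ and $\bb\gamma$, we have $\vdash\gamma\wedge\chi(\gamma\to\delta,\vec\theta)\to\chi(\delta,\vec\theta)$. Thus $\gamma\to\delta$ is provably a pre-fixpoint, and $\vdash\sharp_\chi\vec\theta\to(\gamma\to\delta)$.

An \emph{eventuality} is a formula $e=\sharp_\chi\vec\theta$. For a part or test $d$ of $\chi$ we write $d[e]$ for $d(e,\vec\theta)$. As usual, $\vdash e\leftrightarrow\chi[e]$. Call a set of formulas \emph{closed} if it contains the subformulas and nominals of its members, and contains $\chi[e]$ whenever it contains $e$. Every finite set has a finite closure.

For a finite closed set $\Sigma$, an \emph{atom} is the intersection of a world with $\Sigma$. We write $A\Rightarrow B$ if $A$ is the atom of a world and $B$ is the atom of one of its canonical successors.

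\begin{defi}
A \emph{labelled model} is a frame with an atom $L(w)$ at each state $w$, such that:
\begin{itemize}
\item $wRv$ implies $L(w)\Rightarrow L(v)$;
\item if $\fd\varphi\in L(w)$ then $\varphi\in L(v)$ for some successor $v$, and likewise for $\bd$ and predecessors.
\end{itemize}
We evaluate formulas in it by treating nominals and formulas $@_i\varphi$ as variables, and reading the valuation off the labels. A formula in $\Sigma$ is \emph{correct} if it is true exactly at the states whose labels contain it.
\end{defi}

Within $\Sigma$, correctness is preserved by Boolean connectives and diamonds. We shall prove correctness by induction, first on the nesting depth of fixpoints and then on length. So only eventualities $e$ need attention, and for these we may assume that $g[e]$ is correct for each test $g$.

\begin{prop}\label{p:half}
Let $e=\sharp_\chi\vec\theta\in\Sigma$, and suppose that $g[e]$ is correct in a labelled model for each test $g$ of $\chi$. If $e$ is true at $w$, then $e\in L(w)$.
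\end{prop}

\begin{proof}
Let $E=\{w\mid e\in L(w)\}$. By induction on the part $d$, a state $w$ satisfies $d(E,\vec\theta)$ iff $d[e]\in L(w)$. For steps this uses the two conditions on labelled models. Taking $d=\chi$ shows that $E$ is a fixpoint, so it contains the least one.
\end{proof}

\subsection{Building a model with duplicate names}

The next proposition is a form of Enqvist's model construction relative to $T$. We give a full proof, since it is not an instance of the theorem stated in \cite{enq}.

\begin{prop}\label{p:tree}
For each finite closed set $\Sigma$ there is a labelled model in which every atom is a label and every member of $\Sigma$ is correct.
\end{prop}

\begin{proof}
We describe the treatment of forward-looking eventualities. Backward-looking ones are treated simultaneously, by the mirror image of each definition.

For $e=\sharp_\chi\vec\theta\in\Sigma$, an atom $A$ and a part $d$ of $\chi$, define a set $\nx_A(d)$ whose members are steps or the symbol $\done$:
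\[
\nx_A(s)=\{s\}\ \text{ for a step }s,\qquad
\nx_A(d\vee d')=\nx_A(d)\cup\nx_A(d'),\qquad
\nx_A(x)=\nx_A(\chi).
\]
If $g[e]\in A$, put $\nx_A(g)=\{\done\}$ and $\nx_A(g\wedge d)=\nx_A(d)$. Otherwise both sets are empty. The recursion terminates by guardedness, and it gives
\begin{equation}\label{e:next}
d[e]\in A\quad\text{iff}\quad\nx_A(d)\text{ contains $\done$ or a step $s$ with }s[e]\in A.
\end{equation}
In a labelled model where the tests of $e$ are correct, the same equivalence holds for $A=L(w)$ with truth at $w$ in place of membership in $A$.

A \emph{task} of $A$ is a pair $(e,s)$, with $s$ a step of the connective of $e$, such that $s[e]\in A$. We define ranks inductively. No task has rank at most $0$. A part $d$ is \emph{$k$-good} at $B$ if $\nx_B(d)$ contains $\done$, or a step $s'$ such that $(e,s')$ is a task of $B$ of rank at most $k$. A task $(e,s)$ of $A$, with $s=\fn(\Psi_0;\Psi)$, has rank at most $k+1$ if:
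\begin{enumerate}
\item[(a)] for each $\psi\in\Psi_0$ there is $B$ with $A\Rightarrow B$ at which $\psi$ is $k$-good;
\item[(b)] for each $\fd\varphi\in A$ there is $B$ with $A\Rightarrow B$ and $\varphi\in B$ at which some $\psi\in\Psi$ is $k$-good.
\end{enumerate}
A part is \emph{good} at $B$ if it is $k$-good there for some $k$.

\begin{claim}\label{c:rank}
Every task of every atom has finite rank.
\end{claim}

\begin{proof}[Proof of Claim \ref{c:rank}]
Fix $e$. Let $\delta$ be a Boolean combination of members of $\Sigma$ that belongs to a world $\Theta$ iff $x$ is good at $\Theta\cap\Sigma$. By \eqref{e:next}, $\vdash_T\delta\to e$.

We show by induction on the part $d$ that if $d(\delta,\vec\theta)\in\Theta$, then $d$ is good at $\Theta\cap\Sigma$. For $d=x$ this is the choice of $\delta$. Tests, conjunctions and disjunctions are immediate. Suppose $d$ is a step $s=\fn(\Psi_0;\Psi)$. Then $s[e]\in\Theta$ by monotonicity, so $(e,s)$ is a task. For each $\psi\in\Psi_0$, some canonical successor of $\Theta$ contains $\psi(\delta,\vec\theta)$. For each $\fd\varphi\in\Theta\cap\Sigma$, some canonical successor contains $\varphi$, and it also contains $\psi(\delta,\vec\theta)$ for some $\psi\in\Psi$. The induction hypothesis at these finitely many worlds gives (a) and (b) for some $k$.

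Taking $d=\chi$ we get $\vdash_T\chi(\delta,\vec\theta)\to\delta$, and hence $\vdash_Te\to\delta$. So a world containing $s[e]$ contains $s(\delta,\vec\theta)$, and $s$ is good at its atom. This says that $(e,s)$ has finite rank there.
\end{proof}

We now grow one tree from each atom. Every node has a label, a \emph{queue} listing the forward tasks of the label without repetition, and a second queue for the backward tasks. The queues at the root are ordered arbitrarily. A forward child $v$ of $w$ is attached by an edge $wRv$, and a backward child by an edge $vRw$. There are no other edges.

Let $w$ have label $A$. Call the first task in its forward queue the \emph{focus}, and let $k+1$ be its rank. We create the following forward children, and \emph{assign} parts to tasks at each of them.
\begin{itemize}
\item For each $\fd\varphi\in A$, create a child with a label given by (b) for the focus. Assign to the focus the $k$-good part given by (b). If there are no tasks, take any label $B$ with $A\Rightarrow B$ and $\varphi\in B$.
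\item For each task $\tau=(e,\fn(\Psi_0;\Psi))$ and each $\psi\in\Psi_0$, create a child at which $\psi$ is assigned to $\tau$. If $\tau$ is the focus, take the label from (a). Otherwise take the label, and a $k$-good part for the focus, from (b) applied to $\fd\psi[e]\in A$.
\end{itemize}
Complete the assignment so that, at every $R$-successor $v$ of $w$, each task $(e,\fn(\Psi_0;\Psi))$ of $w$ has exactly one $\psi\in\Psi$ assigned to it, with $\psi[e]\in L(v)$. This is possible because $A\Rightarrow L(v)$. The successors include the parent of $w$ if $w$ is a backward child.

If $\done\in\nx_{L(v)}(\psi)$, the task \emph{stops} at $v$. Otherwise, by \eqref{e:next}, we can choose a task $(e,s')$ of $v$ with $s'\in\nx_{L(v)}(\psi)$ as its \emph{continuation}. For the focus at a forward child, we choose a continuation of rank at most $k$. The forward queue of a forward child begins with the continuations, ordered by the earliest task that each continues. Its other tasks follow in any order, and its backward queue is ordered arbitrarily.

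The union of the trees is a labelled model. It has no infinite chain of continuations. Such a chain would follow an $R$-path. Once an $R$-path moves to a child, it can only move to forward children, and it can move to parents only finitely often before that. Along forward children, the position of our task in the queue never increases. If the focus stops, that position decreases. If the focus continues, its continuation is the new focus and has smaller rank. So the pair consisting of the position and the rank of the focus decreases lexicographically at each move, which is impossible.

Finally, let $e\in\Sigma$ have correct tests. By well-founded induction on continuations, $s[e]$ is true at $w$ for every task $(e,s)$ of $w$. Indeed, at each successor the assigned $\psi[e]$ is true, by the induction hypothesis and the semantic form of \eqref{e:next}, and each member of $\Psi_0$ is assigned somewhere. Applying both forms of \eqref{e:next} to $d=x$, we see that $e\in L(w)$ implies that $e$ is true at $w$. Proposition \ref{p:half} gives the converse.
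\end{proof}

\subsection{Merging the named states}

Merging states creates cycles, and these may falsify eventualities. The switches let us record enough in the labels to prevent this.

Let $I$ be a finite set of nominals, and let $e=\sharp_\chi\vec\theta$ with $\chi$ relativized. Put
\[
P_e=\{(i,s)\mid i\in I,\ s\text{ a universal step of }\chi,\ s[e]\in\Theta_i\}.
\]
For $S\subseteq P_e$, obtain $\vec\theta^{\,S}$ from $\vec\theta$ by conjoining $\neg i$ to the argument for the switch $r_s$, for each $(i,s)\in S$. Let $e_S=\sharp_\chi\vec\theta^{\,S}$, so that $e_\emptyset=e$. Informally, $e_S$ says that $e$ can be fulfilled without taking step $s$ at $i$ for any $(i,s)\in S$.

\begin{prop}\label{p:order}
Every non-empty $S\subseteq P_e$ contains a pair $(i,s)$ with $s[e_S]\in\Theta_i$.
\end{prop}

\begin{proof}
Suppose not. Since $\Theta_i$ is the only world containing $i$, we have $\vdash_Ts[e_S]\to\neg i$ for all $(i,s)\in S$. By induction on the part $d$ we get
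\begin{equation}\label{e:strengthen}
\vdash_Td(e_S,\vec\theta)\to d[e_S].
\end{equation}
The only case that does not follow from monotonicity is $d=r_s\wedge s$. There the induction hypothesis gives $s[e_S]$, which implies all the conjuncts added to the switch.

For $d=\chi$, \eqref{e:strengthen} gives $\vdash_T\chi(e_S,\vec\theta)\to e_S$, so $\vdash_Te\to e_S$ by the induction rule. Monotonicity and \eqref{e:strengthen} now give $\vdash_Ts[e]\to s[e_S]$ for every step $s$. For any $(i,s)\in S$ this contradicts our assumption, since $s[e]\in\Theta_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:complete}]
Let $\varphi$ be consistent, and choose $\Phi$ containing it. Let $\Sigma_0$ be the closure of $\{\varphi\}$ and $I$ its set of nominals. Let $\Sigma$ be the closure of $\Sigma_0$ together with all $e_S$, for eventualities $e\in\Sigma_0$ and $S\subseteq P_e$. Take a labelled model $\M$ from Proposition \ref{p:tree}.

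Call a state \emph{named} if its label contains a nominal. For $i\in I$ there are states with $i$ in their label, and they all have the label $\Theta_i\cap\Sigma$. Identify named states with equal labels, and let $\pi:\M\to\Q$ be the quotient map. The edges of $\Q$ are the images of those of $\M$. Then $\Q$ is a labelled model in which each $i\in I$ is true exactly once.

We show that all members of $\Sigma_0$ are correct in $\Q$. Let $e=\sharp_\chi\vec\theta\in\Sigma_0$ have correct tests in $\Q$, and assume by symmetry that $\chi$ is forward-looking. Put
\begin{align*}
Y&=\{w\in\M\mid e\text{ is true at }\pi(w)\text{ in }\Q\},\\
S&=\{(i,s)\in P_e\mid s[e]\text{ is false in $\Q$ at the state named }i\}.
\end{align*}
By Proposition \ref{p:half}, $e$ is in the label of each $w\in Y$, and so is true at $w$ in $\M$.

\begin{claim}\label{c:transfer}
Let $d$ be a part of $\chi$ other than a universal step. If $w$ satisfies $d(Y,\vec\theta^{\,S})$ in $\M$, then $\pi(w)$ satisfies $d[e]$ in $\Q$.
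\end{claim}

\begin{proof}[Proof of Claim \ref{c:transfer}]
We use induction on $d$. The case of $x$ is the definition of $Y$. Tests other than switches are unaffected by $S$ and are correct in both models. Disjunctions are immediate, and existential steps transfer because $\pi$ preserves edges.

It remains to treat $d=r_s\wedge s$ with $s$ universal. The strengthened switch implies the original one, which is therefore true at $\pi(w)$. If $w$ is not named, the successors of $\pi(w)$ are exactly the images of the successors of $w$. The induction hypothesis for the arguments of $s$ then gives $s[e]$ at $\pi(w)$.

Suppose instead that $i\in L(w)$. By monotonicity $w$ satisfies $s[e]$ in $\M$, so $(i,s)\in P_e$. The strengthened switch is true at $w$, so $(i,s)\notin S$. By the definition of $S$, the formula $s[e]$ is true at $\pi(w)$.
\end{proof}

Taking $d=\chi$ shows that $Y$ is a pre-fixpoint of $\chi(-,\vec\theta^{\,S})$ in $\M$. So $Y$ contains every state of $\M$ that satisfies $e_S$.

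Suppose $S\neq\emptyset$, and take $(i,s)\in S$ from Proposition \ref{p:order}, with $s=\fn(\Psi_0;\Psi)$. Every $i$-state of $\M$ satisfies $s[e_S]$, and hence $s(Y,\vec\theta^{\,S})$. The successors of the $i$-state of $\Q$ are the images of the successors of these states. By Claim \ref{c:transfer}, each of them satisfies $\psi[e]$ for some $\psi\in\Psi$, and for each $\psi\in\Psi_0$ one of them satisfies $\psi[e]$. So $s[e]$ is true at the $i$-state of $\Q$, contrary to $(i,s)\in S$.

Thus $S=\emptyset$, and $Y$ contains every state whose label contains $e$. Hence $e$ is correct in $\Q$, which completes the induction.

For $@_i\psi\in\Sigma_0$, this formula belongs to a label iff $\psi\in\Theta_i$, that is, iff $\psi$ is true at the $i$-state of $\Q$. So on $\Sigma_0$, evaluation in $\Q$ agrees with the standard hybrid semantics. The formula $\varphi$ is true at any state labelled $\Phi\cap\Sigma$.
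\end{proof}

\section{Adding further connectives}

With ``until'' one can say which $\alpha_t$ comes next, and the argument for Theorem \ref{t:main} breaks down. For Theorem \ref{t:cofinal} we therefore hide a different piece of information, namely the length of a path modulo a suitable number.

Let $\Delta=\Gamma\cup\{\EU\}$, and let $h\geq1$ bound the modal depth of the connectives in $\Delta$. Put $b=(2^h)!$ and $m=b+1$.

\subsection{Lengthening paths}

A \emph{stretch} is a path $u_1R\cdots Ru_t$ of distinct states that agree on the variables under consideration and each have exactly one predecessor and one successor. We require the predecessor of $u_1$ and the successor of $u_t$ to lie outside it. The \emph{$\Sigma$-type} of a state is the set of members of $\Sigma$ true there.

\begin{prop}\label{p:pump}
Let $\Sigma$ be a finite set of formulas over $\Delta$ without nominals or $@$. There are a number $t_0$ and a power $P$ of $b$ such that, in any model, lengthening a stretch of at least $t_0$ states by $P$ states does not change the set of $\Sigma$-types that occur.
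\end{prop}

\begin{proof}
Let $\M_t$ be the model in which the stretch has length $t$. Denote by $(y,z)$ the state of the stretch in $\M_{y+z+1}$ with $y$ states before it and $z$ after it. Two numbers are in the same \emph{$(a,P)$-class} if they are equal, or are both at least $a$ and congruent modulo $P$. This equivalence is compatible with addition.

We show that for each formula $\varphi$ there are $a$ and a power $P$ of $b$, depending only on $\varphi$, such that:
\begin{itemize}
\item the truth of $\varphi$ at a given state outside the stretch in $\M_t$ depends only on the class of $t$;
\item the truth of $\varphi$ at $(y,z)$ depends only on the classes of $y$ and $z$.
\end{itemize}
We use induction on nesting depth and length. Variables and Boolean connectives are clear. For a diamond, increase $a$ by one.

Let $\varphi=\sharp_\chi\vec\theta$, where by symmetry $\chi$ is forward-looking, and let $(a,P)$ work for all its tests. We may assume $t\geq2h$, since small numbers can be given classes of their own. For a set $X$, let $X_j\in\{0,1\}^h$ record which of $u_{j+1},\dots,u_{j+h}$ belong to $X$. By guardedness, the fixpoint equations at $u_1,\dots,u_{t-h}$ have the form
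\[
X_{j-1}=f_j(X_j)\qquad(1\leq j\leq t-h),
\]
where $f_j$ is determined by the values of the tests at $u_j,\dots,u_{j+h}$. The other fixpoint equations mention only $X_0$, $X_{t-h}$ and the states outside the stretch. For large $t$ they depend only on the $(a,P)$-class of $t$. So the restriction of the least fixpoint to these unknowns is the least solution of these other equations together with
\[
X_0=(f_1\circ\dots\circ f_{t-h})(X_{t-h}).
\]

The sequence of maps $f_j$ has period $P$, except within distance $a+h$ of its ends. The composite therefore has the form $G\circ f^k\circ G'$, and for large $t$, increasing $t$ by $P$ only increases $k$ by one. Every map $f$ on a set of size $2^h$ satisfies $f^{k+b}=f^k$ for $k\geq2^h$. Hence, for a number $a'$ depending only on $a,h,P$, the least solution depends only on the $(a',bP)$-class of $t$.

This deals with the outside states and the states $(y,z)$ with $z<h$. The value at any other state $(y,z)$ is the first entry of $(f_{y+1}\circ\dots\circ f_{t-h})(X_{t-h})$. Changing $y$ within its class, with $z$ fixed, leaves this list of maps unchanged. Increasing a large $z$ by $bP$ inserts $b$ periods into a run of at least $2^h$ periods, which leaves the composite unchanged. After enlarging $a'$ if necessary, the pair $(a',bP)$ works for $\varphi$.

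Finally, choose $(a,P)$ for all of $\Sigma$ and put $t_0=2a+P$. For $t\geq t_0$, the numbers $t$ and $t+P$ are in the same class, and the same pairs of classes of $(y,z)$ occur in $\M_t$ and $\M_{t+P}$.
\end{proof}

\subsection{Corridors and lanes}

We use three mutually exclusive formulas without variables:
\[
\kappa_0:=\fd\fb\bot,\qquad
\kappa_1:=\neg\kappa_0\wedge\fd(\fd\top\wedge\fb\fb\bot),\qquad
\pl:=\neg\kappa_0\wedge\neg\kappa_1.
\]
States satisfying $\pl$ are called \emph{plain}. Put $J_0=\{m\}$ and $J_1=\{1,\dots,m-1\}$. For a \emph{colour} $c\in\{0,1\}$, a \emph{$c$-move} is a path $u_0R\cdots Ru_l$ in which $u_1,\dots,u_{l-1}$ are plain, and either $l=m$ and $u_l$ is plain, or $l\in J_c$ and $u_l$ satisfies $\kappa_c$.

Let $\kappa_{c,l}$ be $\kappa_c$ if $l\in J_c$, and $\bot$ otherwise. Define $\beta_{c,m+1}=x$ and, for $1\leq l\leq m$,
\[
\beta_{c,l}=\fb\bigl((\pl\wedge\beta_{c,l+1})\vee(\kappa_{c,l}\wedge x)\vee(\neg\pl\wedge\neg\kappa_{c,l})\bigr).
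\]
Then $\chi_c:=\beta_{c,1}$ is a forward-looking connective without parameters. It says that every $c$-move from the current state ends in $x$. So the constant $\sharp_c:=\sharp_{\chi_c}$ is true at a state iff no infinite sequence of $c$-moves starts there. We take $\Gamma'=\Delta\cup\{\chi_0,\chi_1\}$.

A path of $t$ plain states is \emph{open} to colour $0$ if $m$ divides $t+1$, and open to colour $1$ otherwise. It is \emph{closed} to the other colour. A path from one $\kappa_c$-state through plain states to another $\kappa_c$-state is a concatenation of $c$-moves iff its plain portion is open to $c$.

For $n\geq2$ we define $n+1$ \emph{lanes} on the vertices $1,\dots,n$. Lane $0$ has the arc $(1,1)$, and lane $n$ has the arc $(n,n)$. For $0<\ell<n$, lane $\ell$ has the arcs $(\ell,\ell+1)$ and $(\ell+1,\ell)$. Lane $\ell$ and its arcs have colour $\ell\bmod2$. Thus vertex $v$ lies on lanes $v-1$ and $v$, one of each colour. Put
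\[
\lambda_n:=\bigwedge_{v=1}^n@_{i_v}\EU(\pl,\pl\wedge j_v)\ \wedge\
\bigwedge_{c\in\{0,1\}}\ \bigwedge_{(v,w)\text{ an arc of colour }c}@_{j_v}\fd(\kappa_c\wedge\sharp_c\wedge\fd i_w).
\]

\begin{prop}\label{p:lanes}
The formula $\neg\lambda_n$ is valid.
\end{prop}

\begin{proof}
In a model of $\lambda_n$, choose for each $v$ a plain path from $i_v$ to $j_v$. It is closed to the colour of exactly one of the two lanes through $v$. There are $n$ paths and $n+1$ lanes, so some lane has all its paths open to its colour $c$. Running around this lane gives an infinite sequence of $c$-moves from a state satisfying $\sharp_c$, a contradiction.
\end{proof}

The frame $\mathfrak G_{n,N}$ has for each vertex a path of $N$ states, called its \emph{corridor}. It has two further states $z_0,z_1$ with an edge $z_1Rz_0$. For each arc $(v,w)$ of colour $c$ it has a \emph{junction}. This is a state with an edge from the last state of corridor $v$, and with edges to the first state of corridor $w$ and to $z_c$. Corridor states are plain, and junctions of colour $c$ satisfy $\kappa_c$.

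Let $\varphi^\circ$ be the result of replacing $\sharp_0$ and $\sharp_1$ in $\varphi$ by $\top$.

\begin{defi}
A formula $\varphi$ is \emph{$n$-safe} if, for all sufficiently large $N$, the formula $\varphi^\circ$ is true everywhere in $\mathfrak G_{n,N}$ under every valuation that makes all variables false. The nominals may name arbitrary states.
\end{defi}

The formula $\neg\lambda_n$ is not $n$-safe: let $i_v$ and $j_v$ name the two ends of corridor $v$.

\begin{prop}\label{p:safe}
If $n\geq4k+5$, then every sound ordinary rule with at most $k$ nominals preserves $n$-safety.
\end{prop}

\begin{proof}
Consider a $\sigma$-instance of the rule with $n$-safe premises. Let $\Sigma$ consist of the subformulas and nominals of the formulas $(\sigma\xi)^\circ$, for $\xi$ a premise or the conclusion. Let $N$ be large, and let $\M$ be a model on $\mathfrak G_{n,N}$ with all variables false. Call a state \emph{reserved} if it is named by $\sigma(i)$ for a nominal $i$ of the rule. There are at most $k$ reserved states.

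For the moment, treat the nominals and $@$-formulas in $\Sigma$ as variables, with the truth sets they have in $\M$. We change $\M$ in two stages, keeping the set of $\Sigma$-types.

First choose $w$ with $3\leq w\leq n-2$ such that no reserved state lies in the corridors $w-1,w,w+1$ or is a junction of the lanes $w-2,\dots,w+1$. This is possible because each reserved state excludes at most four values of $w$. Replace each of these three corridors $v$ by two copies $v',v''$. Replace the arcs of lanes $w-1$ and $w$ by the cycles
\begin{gather*}
(w-1)'\to w'\to(w-1)''\to w''\to(w-1)',\\
(w+1)'\to w'\to(w+1)''\to w''\to(w+1)'.
\end{gather*}
In lane $w-2$, join corridor $w-2$ in both directions to both copies of $w-1$. In lane $w+1$, do the same for corridor $w+2$ and the copies of $w+1$. Each new arc gets its own junction. Pull the valuation back along the projection to $\M$. The projection is a surjective bisimulation for both modalities, so the set of $\Sigma$-types is unchanged. No reserved state has been duplicated.

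Next, take $t_0$ and $P$ from Proposition \ref{p:pump}. If $N$ is large enough in terms of $\Sigma$, every corridor contains a stretch of $t_0$ states at which no nominal of $\Sigma$ is true. Since $P$ is coprime to $m$, repeated lengthening can close each corridor to whichever colour we choose. We close
\begin{itemize}
\item each copy of a corridor $v<w$ to the colour of lane $v-1$;
\item $w'$ to the colour of lane $w-1$, and $w''$ to the colour of lane $w$;
\item each copy of a corridor $v>w$ to the colour of lane $v$.
\end{itemize}
Call the result $\M'$. It has the same $\Sigma$-types as $\M$, and $\sigma(i)$ is true exactly once in it for each nominal $i$ of the rule.

There is no infinite sequence of $c$-moves in $\M'$. The underlying path would avoid $z_0$ and $z_1$. From some point on it would use only junctions of colour $c$ and corridors open to $c$. Each corridor lies on just one lane of colour $c$, so the path would remain in one lane $\ell$. If $\ell\leq w-2$, it would pass through a copy of corridor $\ell+1$. If $\ell\geq w+1$, it would pass through a copy of corridor $\ell$. In lanes $w-1$ and $w$ it would pass through both $w'$ and $w''$. In each case it meets a corridor closed to $c$. Hence $\sharp_0$ and $\sharp_1$ are true everywhere on the frame of $\M'$.

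Define a standard model $\M''$ on this frame by giving each letter $\xi$ of the rule the truth set of $(\sigma\xi)^\circ$ in $\M'$. By induction, the truth set of every subformula $\xi$ of the rule in $\M''$ is that of $(\sigma\xi)^\circ$ in $\M'$. For $\sharp_0$ and $\sharp_1$ we have just proved this. For $@_i\xi$, use that the unique $\sigma(i)$-state of $\M'$ has the same type as the $\sigma(i)$-state of $\M$. The other cases follow by compositionality.

By safety, $(\sigma\xi)^\circ$ belongs to every type for each premise $\xi$. So the premises are true everywhere in $\M''$, and by soundness so is the conclusion $\xi_0$. Hence $(\sigma\xi_0)^\circ$ belongs to every type, and is true everywhere in $\M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cofinal}]
Let $k$ bound the number of nominals in the rules of $\Rs$, and put $n=4k+5$. Sound rules containing neither $\sharp_0$ nor $\sharp_1$, including Name and Paste, preserve $n$-safety by Remark \ref{r:inst}. All other rules of $\HLC_{\Gamma'}[\Rs]$ preserve it by Proposition \ref{p:safe}. So $\neg\lambda_n$ is not derivable, although it is valid by Proposition \ref{p:lanes}.
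\end{proof}

\subsection{Consequences}

The first two theorems settle the question for the fragments generated by the four CTL operators.

\begin{coro}
Let $\Gamma$ be a subset of $\{\EF,\AF,\EU,\AU\}$, or such a subset together with its mirror images. If $\Gamma$ contains $\AF$ but neither $\EU$ nor $\AU$, then no finite set of sound rules derives all valid formulas over $\Gamma$. In all other cases $\HLC_\Gamma$ is complete.
\end{coro}

\begin{proof}
The first statement follows from Theorem \ref{t:main}. For the second, mirror images are treated in the same way as the operators themselves. If $\AF\notin\Gamma$, Theorem \ref{t:complete} applies. If $\AF,\AU\in\Gamma$, it applies after we eliminate $\AF$ by the provable equivalence $\AF q\leftrightarrow\AU(\top,q)$.

Suppose $\AF,\EU\in\Gamma$ and $\AU\notin\Gamma$. Put $\eta=\neg\EU(\neg q,\neg q\wedge\neg r)$, so that $\vdash\eta\leftrightarrow q\vee(r\wedge\fb\eta)$. Then $\AF q\wedge\eta$ satisfies the pre-fixpoint axiom for $\AU(r,q)$. It also satisfies the induction rule. Indeed, if $\vdash q\vee(r\wedge\fb\delta)\to\delta$, then $\vdash q\vee\fb(\eta\to\delta)\to(\eta\to\delta)$, and so $\vdash\AF q\wedge\eta\to\delta$. Hence derivations in the complete system with $\AU$ translate into $\HLC_\Gamma$.
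\end{proof}

\begin{coro}
Every finite set of disjunctive connectives is contained in a finite set $\Gamma_0$ of disjunctive connectives for which $\HLC_{\Gamma_0}$ is complete. Moreover, there is a chain $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ of finite sets of disjunctive connectives such that $\HLC_{\Gamma_j}$ is complete for even $j$, while $\Gamma_j$ has the property in Theorem \ref{t:cofinal} for odd $j$.
\end{coro}

\begin{proof}
For each given $\chi$, add the relativized connective $\chi'$ obtained by inserting a new switch at each universal step. The fixpoint axioms and rules give $\vdash\sharp_\chi\vec\theta\leftrightarrow\sharp_{\chi'}(\vec\theta,\top,\dots,\top)$. So every formula is provably equivalent to one over the added connectives, and Theorem \ref{t:complete} applies. To obtain the chain, alternate this construction with Theorem \ref{t:cofinal}.
\end{proof}

\section{Future research}

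Our results leave three questions open.
\begin{itemize}
\item The lower bounds concern rules that hold in models, possibly with fresh nominals. They do not cover rules that are merely admissible, or rules with fresh propositional variables. Can the hybrid logic of $\AF$ be finitely axiomatized by admissible ordinary rules?
\item Relativization is sufficient for completeness, but $\{\AF,\EU\}$ shows that it is not necessary. Is it decidable, for a finite set $\Gamma$ of disjunctive connectives, whether $\HLC_\Gamma$ is complete?
\item The formulas $\PH_n$ use more and more nominals. For fixed $n$, do finitely many sound rules suffice to derive all valid formulas over $\{\AF\}$ with at most $n$ nominals?
\end{itemize}

\end{document}
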